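# Choosing the regularization parameter in ill-posed nondifferentiable stochastic optimization: optimal rates without knowing the error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a strongly convex function over the solution set of a convex problem, when both objectives are nondifferentiable and are observed only through stochastic subgradients. The right amount of regularization depends on an error bound or an exact regularization threshold of the inner problem, and these are rarely known. We develop a mirror descent method that chooses its regularization parameter from the data, and prove an oracle inequality for it on every instance. Under a Hölderian error bound of order $p\ge1$, the absolute outer gap and the squared distance to the bilevel solution are $\mathcal O(N^{-1/(2p-1)})$ in expectation. The method knows neither $p$ nor the error bound constant, and it loses no logarithmic factor. We show that this rate is optimal even for methods that know both and receive exact subgradients. We also determine the price of adaptation. An unknown error bound costs only an additive term in the complexity, whereas an unknown threshold costs a factor $\Theta(\ln N)$ in the worst case.

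## 1 Introduction

Let $X$ be a compact convex set. The inner problem is

$$\text{minimize } f(x)\triangleq \mathsf E[F(x,\xi)]\quad\text{subject to } x\in X, \tag{$P_f$}$$

where $f$ is convex, with optimal value $f^*$ and solution set $X^*$. A $\mu_h$-strongly convex function $h$ selects one of these solutions:

$$\text{minimize } h(x)\triangleq \mathsf E[H(x,\xi)]\quad\text{subject to } x\in X^*. \tag{$P_f^h$}$$

Let $x_h^*$ be the selected solution and $h^*=h(x_h^*)$. A point outside $X^*$ can have $h(x)$ far below $h^*$, so we use the two-sided error

$$e(x)\triangleq |h(x)-h^*|+\mu_h\|x-x_h^*\|^2 .$$

Amini and Yousefian [1] apply stochastic mirror descent to $f+\lambda_kh$ with a prescribed sequence $\lambda_k\to0$. They prove convergence to $x_h^*$ and the inner rate $\mathcal O(N^{-1/2+\delta})$, but no rate for $e$. They also observe that a fixed $\lambda$ is hard to use, because the threshold below which it is exact is unknown.

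This leaves two questions. How fast can $e$ decrease? Can that speed be reached without knowing how ill-posed $(P_f)$ is?

Let $C_F^2$ and $C_H^2$ bound the second moments of the stochastic subgradients. Define

$$b(\lambda)\triangleq h^*-\min_{x\in X}\Big\{h(x)+\frac{f(x)-f^*}{\lambda}\Big\},\qquad 
\mathcal E(N)\triangleq\inf_{\lambda>0}\Big\{b(\lambda)+\frac{(C_H+C_F/\lambda)^2}{\mu_hN}\Big\}.$$

Here $b$ is the regularization bias. Up to a constant, $\mathcal E(N)$ is the guarantee of mirror descent when it is told the best $\lambda$ for the instance (Remark 2). It is our benchmark.

### 1.1 Example problems

A Hölderian error bound of order $p\ge 1$ is an inequality

$$f(x)-f^*\ge\alpha\operatorname{dist}(x,X^*)^p\qquad\text{for all }x\in X. \tag{1}$$

(i) **Loss minimization.** Over a polytope, the empirical hinge loss satisfies (1) with $p=1$ (see [4]), and the least-squares loss satisfies it with $p=2$. In both cases $\alpha$ depends on a Hoffman constant of the whole data set.

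(ii) **Two-stage stochastic programs.** In the reformulation of [1], $f$ is the expected constraint violation. For finitely many scenarios and semialgebraic data, the Łojasiewicz inequality gives (1), but even $p$ is usually unknown.

### 1.2 Existing methods

**1.2.1 Exact regularization and penalties.** Regularization is exact at $\lambda$ when $b(\lambda)=0$; see Friedlander and Tseng [12]. The result closest to ours is that of Chen, Shi, Jiang and Wang [8, Theorem 3.10]. It gives the rate $N^{-1/(2p-1)}$ with exact subgradients and a penalty computed from $\alpha$ and $p$. Their adaptive variant concerns composite problems, and its analysis still uses $p$ to set the growth of the penalty. Regularization bounds under (1) are sharpened in [23].

**1.2.2 Iterative regularization.** The prescribed schedules of [13, 14, 16] give upper bounds of order about $N^{-1/4}$ on both $h-h^*$ and $f-f^*$. These schedules do not respond to the instance.

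**1.2.3 Constrained reformulations.** The methods of [5] (smooth, stochastic) and [22] (nonsmooth, exact) improve both one-sided bounds to $\tilde{\mathcal O}(N^{-1/2})$. They need no knowledge of (1). Under (1), these bounds yield $e=\tilde{\mathcal O}(N^{-1/(2p)})$.

**1.2.4 A posteriori rules.** Morozov's discrepancy principle [18] chooses $\lambda$ by comparing a residual with the noise level. Here the residual $f(x)-f^*$ is not observed. Lepski's method [17] compares estimates with each other and typically loses a logarithmic factor. Adaptation in single-level stochastic optimization is studied in [6, 7, 15].

**Table 1.** Guarantees for the error $e$ under (1).

| Reference | Nonsmooth | Stochastic | Uses $\alpha,p$ | Error |
|---|---|---|---|---|
| Amini and Yousefian [1] | yes | yes | no | asymptotic |
| Cao et al. [5] | no | yes | no | $\tilde{\mathcal O}(N^{-1/(2p)})$ |
| Zhang et al. [22] | yes | no | no | $\tilde{\mathcal O}(N^{-1/(2p)})$ |
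| Chen et al. [8] | yes | no | yes | $\mathcal O(N^{-1/(2p-1)})$ |
| **This work** | yes | yes | no | $\Theta(N^{-1/(2p-1)})$ |

### 1.3 Main contributions

Measure the width of the region where $f$ is nearly flat by

$$w(\eta)\triangleq\max\{\operatorname{dist}(x,X^*):\ x\in X,\ f(x)-f^*\le\eta\operatorname{dist}(x,X^*)\}.$$

**(i) An oracle inequality.** We give a method that uses $\mathcal O(N)$ stochastic subgradients and no function values. On every instance its output satisfies

$$\mathsf E[e(\hat x_N)]\le C\min\Big\{\mathcal E(N)+C_H\,w\Big(9C_F\sqrt{\tfrac{\ln N}{N}}\Big),\ \ \mathcal E\Big(\frac N{\ln N}\Big)\Big\}$$

(Theorem 1). No error bound or constraint qualification is assumed.

**(ii) Optimal rates for all error bounds at once.** Under (1), the term containing $w$ is negligible compared with $N^{-1/(2p-1)}$. Hence the method attains this rate for all $\alpha$ and $p$ (Theorem 2). A lower bound matches it up to an absolute constant (Theorem 3).

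**(iii) The price of adaptation.** Neither logarithm in the oracle inequality can be removed (Theorem 4 and Corollary 1).

The method is a discrepancy principle that does not need $f^*$. It must detect residuals as small as $1/N$, far below the usual sampling accuracy $N^{-1/2}$. It does so by looking for a decrease of $f$ along a short segment, where the estimation noise is proportional to the length of the segment.

Section 2 collects assumptions and basic estimates, and Section 3 states the algorithm. Section 4 proves the oracle inequality, Section 5 derives the rates, and Section 6 proves the lower bounds. Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for a norm on a finite-dimensional space, $\|\cdot\|_*$ for its dual, and $a_+=\max\{a,0\}$. We set $\varphi(x)\triangleq f(x)-f^*$ and $d(x)\triangleq\operatorname{dist}(x,X^*)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

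## 2 Preliminaries

As in [1], let $\omega$ be a differentiable function whose Bregman distance $D(x,y)\triangleq\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$ satisfies

$$\tfrac{\mu_\omega}{2}\|x-y\|^2\le D(x,y)\le\tfrac{L_\omega}2\|x-y\|^2\qquad\text{for all }x,y\in X.$$

Put $\chi\triangleq L_\omega/\mu_\omega$, so that $\chi=1$ in the Euclidean setting. For closed convex $Y\subseteq X$, let $\mathcal P_Y(x,g)\triangleq\operatorname{argmin}_{z\in Y}\{\langle g,z\rangle+D(x,z)\}$.

**Assumption 1 (Problem and oracle).**

(a) $X$ is nonempty, compact and convex, $f$ is convex on $X$, and $h$ is $\mu_h$-strongly convex on $X$.

(b) An oracle call at $x\in X$ draws a fresh independent sample $\xi$ and returns jointly measurable vectors $g_F(x,\xi)$ and $g_H(x,\xi)$. Their means are subgradients of $f$ and $h$ at $x$, and $\mathsf E\|g_F\|_*^2\le C_F^2$, $\mathsf E\|g_H\|_*^2\le C_H^2$.

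(c) The constants $C_F$, $C_H$ and $\mu_h$ are known.

**Remark 1 (Normalization).** Let $R=C_H/\mu_h$. Divide the norm by $R$, $f$ by $C_FR$, $h$ by $C_HR$, and $\omega$ by $\mu_\omega R^2$. Then

$$C_F=C_H=\mu_h=\mu_\omega=1,\qquad L_\omega=\chi .$$

We use these units from now on. The error $e$ is thus measured in units of $C_H^2/\mu_h$, and $\alpha$ stands for $\alpha R^{p-1}/C_F$. Both $f$ and $h$ are $1$-Lipschitz. Strong monotonicity of the subgradients of $h$ gives $\operatorname{diam}X\le2$, so $\varphi\le 2$ and $|h-h^*|\le2$ on $X$.

It is convenient to use $\theta=1/\lambda$. Let $\Phi_\theta\triangleq h+\theta\varphi$, let $x_\theta$ be its minimizer over $X$, and put

$$\beta(\theta)\triangleq b(1/\theta)=h^*-\Phi_\theta(x_\theta).$$

The next three lemmas are proved in Appendix A.

**Lemma 1 (Properties of the regularized problems).** Let $\theta>0$, and let $y\in X$ satisfy $\Phi_\theta(y)\le\Phi_\theta(x_\theta)+\zeta$.

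(a) $\beta$ is continuous and nonincreasing, $0\le\beta\le2$, and $\beta(\theta)\to0$ as $\theta\to\infty$. Moreover, $\beta(\theta)\le\max_{x\in X}\{d(x)-\theta\varphi(x)\}$.

(b) $h(y)-h^*\le\zeta$ and $\varphi(y)\le2(\zeta+\beta(\theta/2))/\theta$.

(c) $\varphi(x_\theta)$ is nonincreasing in $\theta$, and $\varphi(x_{2\theta})-\zeta/\theta\le\varphi(y)\le\varphi(x_{\theta/2})+2\zeta/\theta$.

(d) For every $x\in X$, $\ e(x)\le9\big[(h(x)-h^*)_++\theta\varphi(x)+\beta(\theta)\big]$.

For real $n\ge1$, define the balancing parameter and its error level by

$$\vartheta(n)\triangleq\min\{\theta\ge1:\beta(\theta)\le\theta^2/n\},\qquad\varepsilon_n\triangleq\vartheta(n)^2/n .$$

**Lemma 2 (The balancing parameter).** We have $\vartheta(n)\le\sqrt{2n}$ and $1/n\le\varepsilon_n\le\mathcal E(n)$. Also, $\varepsilon_n$ is nonincreasing in $n$.

We use two standard mirror descent routines [19, 20].

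- **Solve$(\theta,n)$.** Set $T=\lceil8\chi n\rceil$ and start at any $z_1\in X$. Iterate
$$z_{k+1}=\mathcal P_X\Big(z_k,\tfrac{2\chi}{k+1}\big(g_H(z_k,\xi_k)+\theta g_F(z_k,\xi_k)\big)\Big),$$
and return $\frac2{T(T+1)}\sum_{k=1}^Tkz_k$.

- **Descend$(y,t,T)$.** Set $Y=\{x\in X:\|x-y\|\le t\}$ and $z_1=y$. Iterate
$$z_{k+1}=\mathcal P_Y\big(z_k,\,t\sqrt{\chi/T}\,g_F(z_k,\xi_k)\big),$$
and return $\frac1T\sum_{k=1}^Tz_k$.

**Lemma 3 (Mirror descent bounds).** For $\theta\ge1$, the output $y$ of Solve$(\theta,n)$ satisfies $\mathsf E[\Phi_\theta(y)-\Phi_\theta(x_\theta)]\le\theta^2/n$. The output $v$ of Descend$(y,t,T)$ satisfies $\mathsf E[f(v)-\min_Yf]\le t\sqrt{\chi/T}$.

**Remark 2 (A known parameter).** Let $\theta\ge1$. By Lemma 1(b,d) and Lemma 3, the output $y$ of Solve$(2\theta,N)$ satisfies $\mathsf E[e(y)]\le18(\beta(\theta)+4\theta^2/N)$. For $\theta=\vartheta(N)$ this is at most $90\,\mathcal E(N)$.

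## 3 Algorithm outline

Fix an integer $N\ge4$. Let $L=2^I$ be the smallest power of two with $L\ge\log_2N$, and set

$$m\triangleq N/L,\qquad\eta\triangleq5/\sqrt m,\qquad n_i\triangleq2^{-i}N\quad(0\le i\le I).$$

Then $n_I=m\ge\max\{1,N/(3\ln N)\}$ and $\eta\le\eta_N\triangleq9\sqrt{\ln N/N}$.

The following routine looks for evidence that $\varphi(y)>\Delta$.

**Test$(y,\Delta)$.** Compute $v=\text{Descend}(y,\Delta\sqrt m,\lceil900\chi m\rceil)$. Let $S=\lceil30m\rceil$, draw $U_1,\dots,U_S$ independently and uniformly from $[0,1]$, and form

$$Z=\frac1S\sum_{k=1}^S\big\langle g_F(v+U_k(y-v),\xi_k),\,y-v\big\rangle .$$

Raise an *alarm* if $Z>2\Delta$.

Estimating a function difference from a gradient at a random point of the segment is a known device; see, for example, [9].

If $\theta$ is large enough, a solution computed with $n$ samples has residual $\mathcal O(\theta/n)$. This sets the threshold for testing a parameter value.

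**Probe$(\theta,n)$.** Compute $y=\text{Solve}(\theta,30n)$ and run Test$(y,3\theta/n)$.

> **Algorithm 1 (Adaptively regularized stochastic mirror descent)**
>
> **Phase I.** Set $J=100L+1$ and $j_1=0$. For $k=1,\dots,J$, run Probe$(2^{j_k},m)$. Set $j_{k+1}=j_k+1$ after an alarm, and $j_{k+1}=(j_k-1)_+$ otherwise. Let $\bar j$ be the median of $j_1,\dots,j_J$, and set $\theta_I=2^{\bar j+1}$.
>
> **Phase II.** For $i=I-1,\dots,0$, run Probe$(\theta_{i+1},n_i)$ independently $6i+5$ times. Set $\theta_i=2\theta_{i+1}$ if a majority raise an alarm, and $\theta_i=\theta_{i+1}$ otherwise.
>
> **Return** $\hat x_N=\text{Solve}(4\theta_0,N)$.

Phase I is an up-and-down search in the manner of [10, 11]. It uses many cheap probes to find a safe parameter with high confidence. Phase II then recovers the accuracy lost by using cheap probes.

For $n\ge m$, Probe$(\theta,n)$ makes at most $C\chi n$ oracle calls. The total number of calls is therefore at most

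$$C\chi\Big(Jm+\sum_{i\ge0}(6i+5)2^{-i}N+N\Big)\le C\chi N. \tag{2}$$

## 4 Convergence analysis

Assumption 1 is in force throughout. Probabilities concerning a routine are conditional on everything that precedes it.

**Lemma 4 (Reliability of the test).**

(a) If $\varphi(y)\le\Delta$, then Test$(y,\Delta)$ raises an alarm with probability at most $1/30$.

(b) If $\varphi(y)\ge5\Delta$ and $\varphi(y)\ge\eta\,d(y)$, it raises an alarm with probability at least $28/30$.

*Proof.* Let $t=\Delta\sqrt m$. The function $u\mapsto f(v+u(y-v))$ is convex and Lipschitz on $[0,1]$. For almost every $u$, its derivative equals $\langle g,y-v\rangle$ for every subgradient $g$ of $f$ at $v+u(y-v)$. Hence, given $v$, the variable $Z$ has mean $f(y)-f(v)$ and variance at most $t^2/S\le\Delta^2/30$. Chebyshev's inequality gives

$$\mathsf P\big(|Z-(f(y)-f(v))|>\Delta\big)\le1/30. \tag{3}$$

Part (a) follows because $f(y)-f(v)\le\varphi(y)\le\Delta$.

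For (b), let $z\in X^*$ be nearest to $y$. If $d(y)\le t$, then $z\in Y$ and $f(y)-f(z)\ge5\Delta$. Otherwise $z'=y+\frac t{d(y)}(z-y)$ lies in $Y$, and convexity gives

$$f(y)-f(z')\ge\frac{t\,\varphi(y)}{d(y)}\ge t\eta=5\Delta .$$

In both cases $f(y)-\min_Yf\ge5\Delta$.

Lemma 3 gives $\mathsf E[f(v)-\min_Yf]\le\Delta/30$. By Markov's inequality, $f(y)-f(v)\ge4\Delta$ with probability at least $29/30$. Together with (3), this gives $Z\ge3\Delta$ with probability at least $28/30$. ∎

The test may miss a residual at a point where $\varphi<\eta d$. We measure such residuals by

$$\kappa(\varepsilon)\triangleq\max\{\varphi(x):\ x\in X,\ \varphi(x)\le\eta\,d(x),\ h(x)\le h^*+\varepsilon\}.$$

The set contains $x_h^*$, and $\kappa$ is nondecreasing.

Let $\theta^+=2^{j_+}$ be the smallest power of two with $\theta^+\ge2\vartheta(N)$, so that $\theta^+<4\vartheta(N)$. Define

$$\Gamma(u)\triangleq16u+\kappa(\theta^+u).$$

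We call a pair $(\theta,n)$ **adequate** if $\varphi(x_{2\theta})\le\Gamma(\theta/n)$. Since $\varphi(x_\theta)$ is nonincreasing and $\Gamma$ is nondecreasing,

$$(\theta,n)\text{ adequate}\ \Longrightarrow\ (2\theta,2n)\text{ is adequate, and }(\theta',n)\text{ is adequate for all }\theta'\ge\theta. \tag{4}$$

**Lemma 5 (Reliability of a probe).** Let $\theta\ge1$ and $1\le n\le N$.

(a) If $\theta\ge\theta^+$, then $(\theta,n)$ is adequate, and Probe$(\theta,n)$ raises an alarm with probability at most $1/10$.

(b) If $(\theta,n)$ is not adequate, then Probe$(\theta,n)$ raises an alarm with probability at least $9/10$.

*Proof.* Put $\Delta=3\theta/n$. By Lemma 3 and Markov's inequality, with probability at least $29/30$ the point $y$ satisfies the hypothesis of Lemma 1 with $\zeta=\theta^2/n$. We work on this event.

(a) Here $\beta(\theta)\le\beta(\theta/2)\le\vartheta(N)^2/N\le\theta^2/(4n)$. Lemma 1(b), applied to $x_{2\theta}$ with zero error, gives

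$$\varphi(x_{2\theta})\le\beta(\theta)/\theta\le\theta/(4n).$$

So the pair is adequate. Applied to $y$, it gives $\varphi(y)\le5\theta/(2n)\le\Delta$. By Lemma 4(a), the total alarm probability is at most $2/30$.

(b) By (a), we have $\theta<\theta^+$. Lemma 1(c) yields

$$\varphi(y)\ge\varphi(x_{2\theta})-\theta/n>15\theta/n+\kappa(\theta^+\theta/n)\ge5\Delta+\kappa(\theta^2/n).$$

Lemma 1(b) gives $h(y)\le h^*+\theta^2/n$. The definition of $\kappa$ therefore forces $\varphi(y)>\eta\,d(y)$. By Lemma 4(b), the total probability of no alarm is at most $3/30$. ∎

Lemma 5 says nothing about probes at adequate pairs with $\theta<\theta^+$. Either outcome is harmless there.

**Proposition 1 (Outcome of Phase I).** With probability at least $1-N^{-2}$, the pair $(\theta_I,m)$ is adequate and $\theta_I\le2\theta^+$.

*Proof.* Let $j_-$ be the smallest integer $j\ge0$ for which $(2^j,m)$ is adequate. By Lemmas 5(a) and 2,

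$$j_-\le j_+\le\log_2(4\sqrt{2N})\le2L.$$

Call step $k$ *wrong* if $j_k\ge j_+$ and there is an alarm, or if $j_k<j_-$ and there is none. By Lemma 5, each step is wrong with conditional probability at most $1/10$. The number $W$ of wrong steps is thus stochastically dominated by a binomial variable with parameters $J$ and $1/10$. Hoeffding's inequality gives

$$\mathsf P(W>J/5)\le \exp(-J/50)\le N^{-2}.$$

Assume that $W\le J/5$.

First count the steps with $j_k>j_+$. Those with an alarm are wrong. Each of the others crosses an edge downward. It can be matched with a distinct earlier upward crossing of that edge, which started at a level at least $j_+$ and was therefore wrong. So there are at most $2W<J/2$ such steps.

Next count the steps with $j_k<j_--1$. Those without an alarm are wrong. Each of the others crosses an edge $(j,j+1)$ with $j+1<j_-$ upward. Apart from the first crossing of each edge, it can be matched with a distinct earlier downward crossing, which was wrong. So there are at most $2W+j_-\le2J/5+2L<J/2$ such steps.

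It follows that $j_--1\le\bar j\le j_+$, that is, $2^{j_-}\le\theta_I\le2\theta^+$. Adequacy follows from (4). ∎

**Proposition 2 (Bounds at both levels).** The output of Algorithm 1 satisfies

$$\mathsf E[(h(\hat x_N)-h^*)_+]\le C\varepsilon_N,\qquad
\mathsf E[\varphi(\hat x_N)]\le\frac{C\vartheta(N)}N+\sum_{k\ge0}8^{-k}\kappa(2^{k+5}\varepsilon_N).$$

*Proof.* Let $\mathcal A$ be the event of Proposition 1. Its complement contributes at most $2N^{-2}$ to each expectation. This is absorbed by the stated bounds, since $\vartheta(N)\ge1$. Consider the property

$$(\mathcal I_i):\qquad(\theta_i,n_i)\text{ is adequate and }\theta_i\le2\theta^+ .$$

On $\mathcal A$, property $(\mathcal I_I)$ holds.

Call round $i$ of Phase II *wrong* if it doubles a parameter $\theta_{i+1}\ge\theta^+$, or if it does not double although $(\theta_{i+1},n_i)$ is inadequate. By Lemma 5(a), the past determines at most one of these two possibilities. In either case, each of the $r=6i+5$ probes votes the wrong way with probability at most $1/10$. If $V$ is the number of such votes, then

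$$\mathsf P(V\ge r/2)\le3^{-r}\,\mathsf E[9^V]\le(3/5)^r\le8^{-(i+1)}.$$

Suppose that $(\mathcal I_{i+1})$ holds and round $i$ is not wrong.

- If the parameter is doubled, then $\theta_{i+1}<\theta^+$, so $\theta_i\le2\theta^+$. Also, $(\theta_i,n_i)=(2\theta_{i+1},2n_{i+1})$ is adequate by (4).
- If it is not doubled, then $\theta_i=\theta_{i+1}\le 2\theta^+$, and $(\theta_i,n_i)$ is adequate because the round is not wrong.

Thus $(\mathcal I_i)$ holds.

Let $K=i+1$ if the first wrong round is round $i$, and let $K=0$ if no round is wrong. Then $\mathsf P(\mathcal A,\,K=k)\le8^{-k}$, and $(\mathcal I_K)$ holds on $\mathcal A$. The last $K$ rounds can only keep or double the parameter, so $\theta_K\le\theta_0\le2^K\theta_K$. Consequently, on $\mathcal A$,

$$\theta_0\le2^{K+1}\theta^+,\qquad\varphi(x_{2\theta_0})\le\varphi(x_{2\theta_K})\le\Gamma\big(2^{K+1}\theta^+/N\big). \tag{5}$$

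Let $\zeta=\Phi_{4\theta_0}(\hat x_N)-\Phi_{4\theta_0}(x_{4\theta_0})$. Given both phases, its mean is at most $16\theta_0^2/N$. Lemma 1(b,c) gives

$$h(\hat x_N)-h^*\le\zeta,\qquad\varphi(\hat x_N)\le\varphi(x_{2\theta_0})+\zeta/(2\theta_0).$$

Using (5) and summing over the values of $K$, we obtain

$$\mathsf E[(h(\hat x_N)-h^*)_+;\mathcal A]\le\sum_{k\ge0}8^{-k}\,\frac{16\cdot4^{k+1}(\theta^+)^2}N,$$

$$\mathsf E[\varphi(\hat x_N);\mathcal A]\le\sum_{k\ge0}8^{-k}\Big[\frac{24\cdot2^{k+1}\theta^+}N+\kappa\Big(\frac{2^{k+1}(\theta^+)^2}N\Big)\Big].$$

The claims follow from $\theta^+<4\vartheta(N)$. ∎

**Theorem 1 (Oracle inequality).** Let Assumption 1 hold and let $N\ge4$. Algorithm 1 makes at most $C\chi N$ oracle calls, and

$$\mathsf E[e(\hat x_N)]\le C\min\big\{\mathcal E(N)+w(\eta_N),\ \mathcal E(N/\ln N)\big\}, \tag{6}$$

$$\mathsf E[f(\hat x_N)]-f^*\le C\sqrt{\mathcal E(N/\ln N)\,\frac{\ln N}N}. \tag{7}$$

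In particular, on every instance $\hat x_N\to x_h^*$ in mean square, and the expected inner gap is $o(\sqrt{\ln N/N})$.

*Proof.* The number of calls was bounded in (2). We estimate $\kappa$ in two ways.

*First estimate.* By definition, $\kappa(\varepsilon)\le\eta\,w(\eta)$ for every $\varepsilon$. Proposition 2 therefore gives

$$\mathsf E[\varphi(\hat x_N)]\le C\big(\vartheta(N)/N+\eta\,w(\eta)\big).$$

Take $\theta=\min\{\vartheta(N),1/\eta\}$. Then $\theta\,\mathsf E[\varphi(\hat x_N)]\le C(\varepsilon_N+w(\eta))$.

We have $\beta(\vartheta(N))\le\varepsilon_N$. Lemma 1(a) gives $\beta(1/\eta)\le w(\eta)$, because $d-\varphi/\eta$ is positive only where $\varphi<\eta d$. So $\beta(\theta)\le\varepsilon_N+w(\eta)$. Lemma 1(d) and Proposition 2 now yield

$$\mathsf E[e(\hat x_N)]\le C(\varepsilon_N+w(\eta))\le C(\mathcal E(N)+w(\eta_N)).$$

*Second estimate.* Let $x$ belong to the set that defines $\kappa(\varepsilon)$. Then $\varphi(x)\le\eta\|x-x_h^*\|$. Lemma 1(d) with $\theta=\vartheta(m)$ gives

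$$\varphi(x)^2\le\frac{225}m\big(\varepsilon+\vartheta(m)\varphi(x)+\varepsilon_m\big).$$

Since $\vartheta(m)/m=\sqrt{\varepsilon_m/m}$, solving this quadratic inequality gives

$$\kappa(\varepsilon)\le240\sqrt{(\varepsilon+\varepsilon_m)/m}.$$

Insert this into Proposition 2, and use $\varepsilon_N\le\varepsilon_m$ and $\vartheta(N)/N=\sqrt{\varepsilon_N/N}$. The result is

$$\mathsf E[\varphi(\hat x_N)]\le C\sqrt{\varepsilon_m/m}=C\vartheta(m)/m .$$

Lemma 1(d) with $\theta=\vartheta(m)$ then gives $\mathsf E[e(\hat x_N)]\le C\varepsilon_m$.

Since $m\ge N/(3\ln N)$, we have $\varepsilon_m\le\mathcal E(m)\le3\,\mathcal E(N/\ln N)$. This completes the proof of (6) and (7). Finally, $\beta(\theta)\to0$ implies $\mathcal E(n)\to0$, which gives the last assertion. ∎

## 5 Rate analysis

For $s,\varepsilon\in(0,1]$, consider the growth condition

$$\varphi(x)\ge s\,d(x)\qquad\text{whenever }d(x)>\varepsilon. \tag{$G_{s,\varepsilon}$}$$

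By compactness, for every instance and every $\varepsilon$ this holds with some $s>0$. It therefore describes error bounds of any shape. For the Hölderian bound (1), define

$$\rho_N(\alpha,p)\triangleq\max\big\{N^{-1},\ (\alpha^2N)^{-1/(2p-1)}\big\}.$$

**Theorem 2 (Rate statements for Algorithm 1).** Let Assumption 1 hold and let $N\ge4$.

(i) Suppose that $(G_{s,\varepsilon})$ holds, $s^2N\ge1/\varepsilon$ and $s^2N>81\ln N$. Then $\mathsf E[e(\hat x_N)]\le C\varepsilon$. Both conditions on $N$ hold when

$$N\ge\frac C{s^2}\Big(\frac1\varepsilon+\ln\frac1s\Big).$$

(ii) Suppose that (1) holds and $\rho_N(\alpha,p)<1/(81\ln N)$, as is the case for all large $N$. Then

$$\mathsf E[e(\hat x_N)]\le C\rho_N(\alpha,p).$$

(iii) Suppose that regularization is exact at $\lambda=1/\theta$, where $\theta\ge1$. Then $\mathsf E[e(\hat x_N)]\le C\theta^2\ln N/N$.

The algorithm and the constant $C$ do not depend on $s,\varepsilon,\alpha,p$ or $\theta$.

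*Proof.* (i) Lemma 1(a) gives $\beta(1/s)\le\varepsilon$. Hence

$$\mathcal E(N)\le\varepsilon+\frac4{s^2N}\le5\varepsilon.$$

The second condition says that $\eta_N<s$, so $w(\eta_N)\le\varepsilon$. Now apply the first bound in (6). The sufficient condition follows by writing $\ln N=\ln(s^2N)+2\ln(1/s)$.

(ii) Put $\varepsilon=\rho_N(\alpha,p)$ and $s=(N\varepsilon)^{-1/2}\le1$. Since $\alpha^2N\varepsilon^{2p-1}\ge1$, we have $s\le\alpha\varepsilon^{p-1}$. Thus (1) implies $(G_{s,\varepsilon})$. Also $s^2N=1/\varepsilon>81\ln N$, so (i) applies.

(iii) Here $\beta(\theta)=0$, so $\mathcal E(n)\le4\theta^2/n$. Apply the second bound in (6). ∎

## 6 Lower bounds

In this section the norm is Euclidean. An *$N$-call method* is any randomized procedure that makes at most $N$ adaptive oracle calls and returns a point $\hat x$. It knows $X$.

The first bound places the maximum function of Nemirovsky and Yudin [21] in the boundary of $X^*$. The counting of revealed signs follows the idea of [2].

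**Theorem 3 (Known parameters).** Let $s\in(0,1]$ and $\varepsilon\triangleq1/(s^2N)\le1$. There is a family of instances on a common set $X$ of dimension at most $4N+1$, each satisfying Assumption 1 and

$$\varphi(x)\ge s\,d(x),\qquad d(x)\le\varepsilon\qquad\text{for all }x\in X, \tag{8}$$

such that every $N$-call method has $\mathsf E\|\hat x-x_h^*\|^2\ge\varepsilon/128$ on some member. This holds even if the oracle returns exact values and subgradients. If $s\ge1/2$, the family has $f\equiv0$.

*Proof.* Let $q=4N$. For $r>0$ and $\sigma\in\{\pm1\}^q$, define

$$U=\Big[-\tfrac r{\sqrt q},\tfrac r{\sqrt q}\Big]^q,\qquad u^*=\frac{r\sigma}{\sqrt q},\qquad\nu(u)=\frac r{\sqrt q}-\min_{i\le q}\sigma_iu_i .$$

The function $\nu$ is convex and $1$-Lipschitz. It takes values in $[0,2r/\sqrt q]$ on $U$ and vanishes at $u^*$. Since $\sigma_i(u_i-u_i^*)\ge-\nu(u)$ for every $i$,

$$\tfrac12\|u\|^2\ge\tfrac12r^2+\langle u^*,u-u^*\rangle\ge\tfrac12r^2-r\sqrt q\,\nu(u). \tag{9}$$

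*The instances for $s\ge1/2$.* Take $r=1/(2\sqrt q)$, $X=U$, $f\equiv0$ and $h=\frac12\|u\|^2+\frac12\nu(u)$. Assumption 1 and (8) hold. By (9), $x_h^*=u^*$. Also, $r^2=1/(16N)\ge\varepsilon/64$.

*The instances for $s<1/2$.* Take $r=1/(4s\sqrt q)$, so that $r^2=\varepsilon/64$. Let $X=U\times[0,4r^2]$ and

$$f(u,z)=\big(\tfrac12\nu(u)-sz\big)_+,\qquad h(u,z)=\tfrac12(\|u\|^2+z^2)+\tfrac12z .$$

Since $r\le1/8$, both functions are $1$-Lipschitz on $X$, and $h$ is $1$-strongly convex.

We have $\nu/(2s)\le r/(s\sqrt q)=4r^2$. Hence $f^*=0$, and any point of $X$ can be moved into $X^*=\{z\ge\nu(u)/(2s)\}$ by increasing $z$ by $f(u,z)/s\le4r^2$. This proves (8). On $X^*$, inequality (9) gives

$$h(u,z)\ge\tfrac12\|u\|^2+\frac{\nu(u)}{4s}\ge\tfrac12r^2.$$

So $x_h^*=(u^*,0)$.

*The oracle.* At a query $u$, inspect the signs $\sigma_i$ in order of decreasing $|u_i|$, breaking ties by index. Stop at the first $i$ with $\sigma_iu_i\le0$, or at the last index if there is none. This index attains $\min_i\sigma_iu_i$. The inspected signs therefore determine $\nu(u)$ and a subgradient of $\nu$, namely $-\sigma_i$ times the $i$th unit vector. They also determine the values and subgradients of $f$ and $h$.

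*The error.* Draw $\sigma$ uniformly, and disclose all inspected signs to the method. Given the history, the uninspected signs remain independent and uniform. Each newly inspected sign ends the scan with probability at least $1/2$. So a call inspects at most two new signs on average.

After $N$ calls, the expected number of uninspected signs is at least $q-2N=q/2$. Each contributes at least $r^2/q$ to the conditional mean squared error. The average of $\mathsf E\|\hat x-x_h^*\|^2$ over $\sigma$ is thus at least $r^2/2\ge\varepsilon/128$. ∎

The second bound is a two-point argument of the type used in [3, 17]. Let

$$X=[0,1],\qquad H(x,\xi)=x^2/2,\qquad F(x,\xi)=f(x)+\xi x,\qquad\xi\sim\mathcal N(0,1/2).$$

We call the instance with $f\equiv0$ the *null instance*. It has $x_h^*=0$ and $\mathcal E(N)=1/N$. It satisfies every error bound, and every $\lambda$ is exact for it.

**Theorem 4 (Unknown parameters).** Let $0<\delta<1/2$ and $\delta\ln N\ge16$, and put $s_N\triangleq\sqrt{\delta\ln N/(4N)}$. Suppose that an $N$-call method has $\mathsf E|\hat x|^2\le N^{\delta-1}$ on the null instance. Then for every $\theta\in[N^\delta,1/s_N]$ there is an instance with $\varphi=s_Nd$ and $\beta(\theta)=0$ on which

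$$\mathsf E|\hat x-x_h^*|^2\ge\frac{(\theta s_N)^2}8=\frac\delta{32}\cdot\frac{\theta^2\ln N}N .$$

*Proof.* Let $r=\theta s_N\le1$ and $f(x)=s_N(r-x)_+$. Assumption 1 holds because $s_N^2+1/2\le1$. We have $X^*=[r,1]$, $x_h^*=r$ and $\varphi=s_Nd$. The function $\Phi_\theta(x)=x^2/2+r(r-x)_+$ is minimized at $r$, so $\beta(\theta)=0$.

Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the transcript on the null instance and on this one. Each answer is Gaussian with variance $1/2$, and the two means differ by at most $s_N$. The chain rule gives

$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le Ns_N^2=\tfrac\delta4\ln N.$$

For $A=\{\hat x\ge r/2\}$, Markov's inequality gives

$$\mathsf P_0(A)\le\frac{4N^{\delta-1}}{r^2}=\frac{16N^\delta}{\theta^2\delta\ln N}\le N^{-\delta}.$$

By data processing, $\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\ge\mathsf P_1(A)\ln(1/\mathsf P_0(A))-\ln2$. Hence $\mathsf P_1(A)\le\frac14+\frac{\ln2}{16}<\frac12$. Outside $A$ the squared error is at least $r^2/4$, which proves the claim. ∎

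**Corollary 1 (The price of adaptation).** Consider Euclidean instances of arbitrary dimension, and let $N$ exceed an absolute constant.

(a) If $\rho_N(\alpha,p)\le1$, the minimax value of $\mathsf E[e(\hat x)]$ over $N$-call methods and instances satisfying (1) is $\Theta(\rho_N(\alpha,p))$. A single method attains it simultaneously for all $(\alpha,p)$ with $\rho_N(\alpha,p)\le c/\ln N$.

(b) Both conditions in Theorem 2(i) are necessary up to constants. Every $N$-call method has expected error at least $\min\{1,(s^2N)^{-1}\}/128$ on some instance satisfying $(G_{s,\varepsilon})$. If its expected error on the null instance is at most $N^{-3/4}$ and $s^2N\le(\ln N)/16$, then it has expected error at least $1/8$ on some such instance.

(c) The best possible ratio to the benchmark is

$$\inf_{N\text{-call methods}}\ \sup_{\text{instances}}\ \frac{\mathsf E[e(\hat x)]}{\mathcal E(N)}=\Theta(\ln N).$$

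The same holds if the supremum is restricted to instances that admit exact regularization.

*Proof.* For the upper bounds, run the routines with parameter $\lfloor cN\rfloor$, so that they make at most $N$ calls. This changes $\mathcal E$ and $\rho_N$ by at most a constant factor.

(a) Put $\varepsilon=\rho_N(\alpha,p)$ and $s=(N\varepsilon)^{-1/2}$. As in the proof of Theorem 2, $\beta(1/s)\le\varepsilon$. Remark 2 with $\theta=1/s$ gives the upper bound for known parameters, and Theorem 2(ii) gives the simultaneous one.

For the lower bound, apply Theorem 3. If $\varepsilon=1/N$, then $f\equiv0$ and (1) is trivial. Otherwise $s=\alpha\varepsilon^{p-1}$, and (8) implies (1).

(b) For the first claim, apply Theorem 3 with $\max\{s,N^{-1/2}\}$ in place of $s$. For the second, apply Theorem 4 with $\delta=1/4$ and $\theta=1/s_N$, noting that $s\le s_N$.

(c) The upper bound follows from (6) and $\mathcal E(N/\ln N)\le\mathcal E(N)\ln N$. If a method has expected error above $N^{-3/4}$ on the null instance, its ratio there exceeds $N^{1/4}$. Otherwise apply Theorem 4 with $\delta=1/4$ and $\theta=N^{1/4}$. That instance has $\mathcal E(N)\le4\theta^2/N$, so the ratio is at least $(\ln N)/512$. ∎

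## 7 Conclusions

The regularization parameter for $(P_f^h)$ can be chosen from stochastic subgradients alone. One method attains the minimax rate $N^{-1/(2p-1)}$ under every Hölderian error bound. For a general growth condition, not knowing it raises the complexity from order $s^{-2}\varepsilon^{-1}$ to order $s^{-2}(\varepsilon^{-1}+\ln(1/s))$. Not knowing an exact regularization threshold costs a factor of order $\ln N$ in the worst case.

Several questions remain. The method needs $C_F$, $C_H$ and $\mu_h$, and its numerical constants are not tuned. The guarantees are in expectation, and the inner rate (7) is not claimed to be optimal. Theorem 4 settles the price for $\theta\ge N^\delta$, but a smaller price may be possible when $\theta=N^{o(1)}$.

## Appendix A Proofs

### A.1 Proof of Lemma 1

(a) We have $\beta(\theta)=\max_{x\in X}\{h^*-h(x)-\theta\varphi(x)\}$. Since $0\le\varphi\le2$, this function is nonincreasing and Lipschitz in $\theta$. It is at most $2$, and the choice $x=x_h^*$ shows that it is nonnegative.

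If $z\in X^*$ is nearest to $x$, then $h^*-h(x)\le h(z)-h(x)\le d(x)$. This gives the stated upper bound.

Finally, $\beta\ge0$ implies $\varphi(x_\theta)\le2/\theta$. By compactness $d(x_\theta)\to0$, and so $\beta(\theta)\le d(x_\theta)\to0$.

(b) We have $h(y)+\theta\varphi(y)\le h^*+\zeta$, which gives the first claim. Subtracting $h(y)+\frac\theta2\varphi(y)\ge h^*-\beta(\theta/2)$ gives the second.

(c) Add $\Phi_\theta(y)\le\Phi_\theta(x_{\theta'})+\zeta$ and $\Phi_{\theta'}(x_{\theta'})\le\Phi_{\theta'}(y)$ to obtain

$$(\theta-\theta')\big(\varphi(y)-\varphi(x_{\theta'})\big)\le\zeta.$$

The choice $y=x_\theta$, $\zeta=0$ gives monotonicity. The choices $\theta'=2\theta$ and $\theta'=\theta/2$ give the two inequalities.

(d) Let $B$ denote the bracket. From $h^*-h(x)\le\theta\varphi(x)+\beta(\theta)$ we get $|h(x)-h^*|\le B$. Strong convexity gives

$$\tfrac12\|x-x_\theta\|^2\le\Phi_\theta(x)-\Phi_\theta(x_\theta)\le B,\qquad\tfrac12\|x_h^*-x_\theta\|^2\le\beta(\theta)\le B.$$

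Hence $\|x-x_h^*\|^2\le8B$. ∎

### A.2 Proof of Lemma 2

The bound $\vartheta(n)\le\sqrt{2n}$ follows from $\beta\le2$, and $\varepsilon_n\ge1/n$ follows from $\vartheta(n)\ge1$. Since $\beta$ is continuous and nonincreasing,

$$\varepsilon_n=\min_{\theta\ge1}\max\{\beta(\theta),\theta^2/n\}.$$

This is nonincreasing in $n$. For any $\theta>0$, evaluating the maximum at $1+\theta$ gives $\varepsilon_n\le\beta(\theta)+(1+\theta)^2/n$. Thus $\varepsilon_n\le\mathcal E(n)$. ∎

### A.3 Proof of Lemma 3

For $z^+=\mathcal P_Y(z,\gamma g)$ and $x\in Y$, the prox inequality [20, Lemma 2.1] states that

$$\gamma\langle g,z-x\rangle\le D(z,x)-D(z^+,x)+\tfrac{\gamma^2}2\|g\|_*^2. \tag{10}$$

In Solve, the vector $g=g_H+\theta g_F$ has second moment at most $(1+\theta)^2\le4\theta^2$. Its conditional mean $\bar g$ satisfies

$$\langle\bar g,z_k-x_\theta\rangle\ge\Phi_\theta(z_k)-\Phi_\theta(x_\theta)+\tfrac12\|z_k-x_\theta\|^2\ge\Phi_\theta(z_k)-\Phi_\theta(x_\theta)+D(z_k,x_\theta)/\chi.$$

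With $D_k=\mathsf E[D(z_k,x_\theta)]$, inequality (10) yields

$$\mathsf E[\Phi_\theta(z_k)-\Phi_\theta(x_\theta)]\le\frac{k-1}{2\chi}D_k-\frac{k+1}{2\chi}D_{k+1}+\frac{4\chi\theta^2}{k+1}.$$

Multiply by $k$ and sum over $k\le T$. The Bregman terms telescope, and convexity bounds the expected gap of the output by $8\chi\theta^2/(T+1)\le\theta^2/n$.

In Descend, apply (10) with $x\in\operatorname{argmin}_Yf$, for which $D(y,x)\le\chi t^2/2$. Summing and using convexity bounds the expected gap by $\chi t^2/(2\gamma T)+\gamma/2$. For $\gamma=t\sqrt{\chi/T}$, this equals $t\sqrt{\chi/T}$. ∎
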